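\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\sO}{\widetilde{O}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\jac}{jac}

\newtheorem{theorem}{Theorem}
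\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Bit complexity for all isolated solutions\\
of square multi-homogeneous polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safey El Din and Schost showed that the nonsingular solutions of a square
multi-homogeneous system with integer coefficients can be computed in time
softly linear in the product of its degree and height bounds, up to a factor
polynomial in the number of variables, the degrees and the cost of evaluating
the system. We prove the same bound for \emph{all} isolated solutions and their
multiplicities. The solutions may be singular, and the system may also have
components of positive dimension. The algorithm is of Monte Carlo type.

For $N$ dense equations in $N$ variables, of degree at most $d\ge2$ and height
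at most $s$, a variant uses $d^{(2+\varepsilon)N-1}\,\sO(s+d)$ bit operations,
for any fixed $\varepsilon>0$. To our knowledge, such a bound was available only
for sufficiently generic systems or in two variables. As an application, we
compute the isolated critical points, degenerate or not, of a coordinate
function on a smooth complete intersection.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

This paper studies the bit complexity of solving exactly a polynomial system
whose variables come in groups, when nothing is assumed about the regularity of
its solutions. Lagrange systems are a typical source of examples: they have two
groups of variables, and each degenerate critical point gives a singular
solution.

Let $\X=(\X_1,\dots,\X_m)$ consist of $m$ groups of $n_1,\dots,n_m$ variables,
let $N=n_1+\cdots+n_m$, and let $\f=(f_1,\dots,f_N)$ be polynomials in $\Z[\X]$,
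with zero set $V(\f)\subset\C^N$. The \emph{multiplicity} of an isolated point
$\x$ of $V(\f)$ is the dimension of $\C[[\X-\x]]/\langle\f\rangle$. We write
$I_\mu$ for the set of isolated points of multiplicity $\mu$. Our problem is to
compute all the sets $I_\mu$.

The set $I_1$ consists of the solutions at which the Jacobian matrix is
invertible. Safey El Din and Schost~\cite{SS} compute it by solving the system
modulo a prime and lifting the result by Newton iteration. Two obstacles appear
for $\mu\ge2$. Newton iteration no longer applies, and one has to tell a
singular isolated solution from a point on a component of positive dimension.
We show that both can be overcome within the running time of~\cite{SS}.

\subsection{Bit size and data structures}

\subsubsection{Multi-degree and height}

Logarithms are natural. The \emph{height} of a non-zero polynomial $g$ over
$\Q$, with least common denominator $v$, is the logarithm of the largest
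absolute value among $v$ and the coefficients of $vg$. Throughout, $f_i$ has
degree at most $d_{i,j}$ in $\X_j$ and height at most $s_i\ge0$. We put
\[
\dd=\max_i\sum_j d_{i,j},\qquad
\eta_i=s_i+\sum_j d_{i,j}\log(n_j+1),\qquad
\chi_i=\sum_j d_{i,j}\vartheta_j .
\]
Computing modulo $\langle\vartheta_1^{n_1+1},\dots,\vartheta_m^{n_m+1}\rangle$,
let $\sC$ be the sum of the coefficients of $\chi_1\cdots\chi_N$, and let
$\sC_i$ be the same sum with the factor $\chi_i$ left out. Define
\[
\sC'=\sC+\sum_i\sC_i,\qquad \sH=\sC+\sum_i\eta_i\,\sC_i .
\]
These are the numbers written $\sC_{\mathbf n}(\mathbf d)$,
$\sC_{\mathbf n'}(\mathbf d')$ and
$\sH_{\mathbf n}(\boldsymbol\eta,\mathbf d)$ in~\cite{SS}. The first is the
multi-homogeneous B\'ezout bound. If it is zero there is no isolated solution,
so we always assume $\sC\ge1$.

\subsubsection{Zero-dimensional parametrizations}

Let $Y$ be a finite set of points in $N$-space, defined over a perfect field,
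and let $\lambda$ be a linear form over that field which is injective on $Y$.
The \emph{parametrization} of $Y$ associated to $\lambda$ consists of the
polynomials
\[
q=\prod_{\x\in Y}(T-\lambda(\x)),\qquad
v_j=\sum_{\x\in Y}x_j\,\frac{q}{T-\lambda(\x)}\quad(1\le j\le N).
\]
The points of $Y$ are the values of $(v_1/q',\dots,v_N/q')$ at the roots of $q$.
A prime on a polynomial always denotes the derivative in $T$.

\subsection{Main results}

\subsubsection{Algorithm for the isolated solutions}

As in~\cite{SS}, the input is a straight-line program with operations
$+,-,\times$. The notation $\sO$ hides polylogarithmic factors.

\begin{theorem}\label{thm:main}
Let $\f=(f_1,\dots,f_N)$ in $\Z[\X]$ satisfy the degree and height bounds above,
and be given by a straight-line program $\Gamma$ of size $L$ whose integer
constants have height at most $b$.

There is a randomized algorithm which, given $\Gamma$ and these bounds, returns
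with probability at least $3/4$ the integers $\mu$ for which
$I_\mu\ne\emptyset$, together with a parametrization of each such $I_\mu$. It
always stops after
\[
\sO\big(Lb+\sC\,\sH\,(L+N\dd+N^2)\,N\big)
\]
bit operations. In a correct output, the parametrization of $I_\mu$ has degree
at most $\sC/\mu$ and height $O(\sH\log\sH)/\mu$.
\end{theorem}

Theorem~1 of~\cite{SS} computes $I_1$ alone, with probability $21/32$, in
\[
\sO\big(Lb+\sC\,\sH\,(L+N\dd+N^2)\,N\,(\log(\max_i s_i)+N)\big)
\]
bit operations. The last factor is absent from our bound only because we use a
prime with $O(\log\sH)$ bits; the substance of Theorem~\ref{thm:main} is the
passage from $I_1$ to all the $I_\mu$. Unlike~\cite{SS}, we make no claim about
the shape of an incorrect output. Remark~\ref{rem:prob} shows how to reduce the
probability of error.

\subsubsection{Dense systems}

The output has $\sO(N\sC\sH)$ bits. For dense equations of large degree, $L$ can
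be of the order of $\sC$, and the running time above is then far from this
size. The next result removes the factor $L$.

\begin{theorem}\label{thm:dense}
Fix $\varepsilon>0$. Suppose that $f_1,\dots,f_N$ are given in dense form, and
that all have multi-degree at most $(d_1,\dots,d_m)$ and height at most $s$.
Then the output of Theorem~\ref{thm:main} can be computed, with probability at
least $3/4$, in
\[
2^{O(N)}\,\sC^{1+\varepsilon}\,\sO(\sH)
\]
bit operations. If $m=1$ and $d=d_1\ge2$, it can be computed with the same
probability in
\[
d^{(2+\varepsilon)N-1}\,\sO(s+d)
\]
bit operations. The implied constants depend only on $\varepsilon$.
\end{theorem}

\subsubsection{Minimization problems}

Let $\h=(h_1,\dots,h_r)$ be in $\Z[X_1,\dots,X_n]$, with $1\le r\le n$. Suppose
that its Jacobian matrix $\jac(\h)$ has rank $r$ at every point of
$V(\h)\subset\C^n$. The real minimizers of $X_1$ on $V(\h)$ are then among the
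\emph{critical points}, that is, the points $\x\in V(\h)$ for which there is a
vector of multipliers $\mathbf l$ with
$\mathbf l\cdot\jac(\h)(\x)=(1,0,\dots,0)$.

\begin{corollary}\label{cor:min}
Under this rank assumption, suppose that the $h_i$ have degree at most $d$, with
$d\ge2$, and height at most $s$, and are given by a straight-line program of
size $E$ with constants of height at most $b$. Then one can compute, with
probability at least $3/4$, parametrizations of the set of pairs
$(\x,\mathbf l)$ for which $\x$ is isolated in the set of complex critical
points, in
\[
\sO\left((E+n)b+n^2\binom nr\binom{n+1}r(s+d)\,d^{2r}(d-1)^{2(n-r)}
(E+nd+n^2)\right)
\]
bit operations.
\end{corollary}

Since $\binom{n+1}r\le2n\binom{n-1}{r-1}$, this is within the bound
of~\cite[Section~5]{SS}, where the critical points are also required to be
finite in number and nondegenerate.

\subsection{Related work}

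\subsubsection{Nonsingular solutions}

Solving modulo a prime and lifting a parametrization is the strategy of Giusti,
Lecerf and Salvy~\cite{GLS}. Gim\'enez and Matera~\cite{GM} analyze its bit
complexity for reduced regular sequences. The multi-homogeneous analysis is due
to Safey El Din and Schost~\cite{SS}, whose homotopy algorithm we use as a
subroutine. Van der Hoeven and Lecerf~\cite{HL} reach a nearly linear bit
complexity for sufficiently generic dense systems, by means of modular
composition in the style of Kedlaya and Umans~\cite{KU}. Their algorithm is of
Las Vegas type, which ours is not.

\subsubsection{Singular solutions}

The closest earlier result is that of Mehrabi and Schost~\cite{MS}. They solve
bivariate systems, singular solutions included, in
$d^{2+\varepsilon}\sO(d^2+ds)$ bit operations; Theorem~\ref{thm:dense} extends
this bound to any number of variables. They adapt the deflation of
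Lecerf~\cite{Le02}, a Newton iteration for multiple roots whose overhead is
quadratic in the multiplicity.

In any number of variables, incremental solvers handle singular solutions and
multiplicities~\cite{Le03,DL}, at an arithmetic cost governed by the degrees of
intermediate systems. Hauenstein, Safey El Din, Schost and Vu~\cite{HSSV}
compute the isolated points of determinantal systems by homotopy. Their local
dimension test is quartic in a bound on the multiplicity, and their arithmetic
cost contains the sixth power of the root count. We know of no earlier bit
complexity bound for all isolated solutions, in three or more variables, that is
softly linear in $\sC\sH$ up to factors polynomial in $L$, $N$ and $\dd$.

\subsubsection{The method and its sources}

We use no deflation. We perturb the system to $\f=t\bc$, for a random vector
$\bc$, and lift $p$-adically the first terms in $t$ of its solutions. Three
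facts make this fast.
\begin{itemize}
\item On bounded solutions, the inverse of the Jacobian matrix has a pole of
order at most one in $t$. As a result, a Newton step for the points of
multiplicity $\mu$ loses only $O(\mu)$ terms in $t$, and only $O(\log\sH)$ steps
are needed. Each point is thus represented by $\sO(\mu^2)$ $p$-adic numbers per
coordinate.
\item These numbers are needed only to $\sO(\sH/\mu)$ bits. A point therefore
accounts for $\sO(\mu\sH)$ bits per coordinate, and the multiplicities add up to
at most $\sC$.
\item A limit point is isolated exactly when certain residues have no pole at
$t=0$. This can be tested for all points of a given multiplicity at once.
\end{itemize}
Several ingredients are borrowed. Taking limits of a perturbed system is
classical~\cite{Ca,RRS}. The formulas of our Newton step come from~\cite{GLS},
and Hensel lifting with a controlled loss of precision appears in~\cite{PW}. The
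residue test is proved with the Bezoutian, as in the duality theory of complete
intersections~\cite{ScSt}. It is a relative of the theorem that a solution is
isolated if and only if the Jacobian determinant does not belong to the local
ideal of the system (see~\cite{Hi}). The height estimate adapts the argument
of~\cite[Section~6]{SS} to a curve, and rests on~\cite{DKS}.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} collects notation and quoted algorithms, and states a
height bound which is proved in Section~\ref{sec:height}.
Section~\ref{sec:perturb} studies the perturbed system in characteristic zero.
Theorem~\ref{thm:main}, Theorem~\ref{thm:dense} and Corollary~\ref{cor:min} are
proved in Sections~\ref{sec:algo}, \ref{sec:dense} and~\ref{sec:min}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notions}

For each $i$ we have $1\le\sC\le(\max_jd_{i,j})\,\sC_i$ and
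$\eta_i\ge s_i+\log(2)\sum_jd_{i,j}$. Hence $\sH\ge1+\log2$ and
\begin{equation}\label{eq:sizes}
\sC+N\le\sC',\qquad \max(\sC',\,N\sC,\,\dd,\,\eta_i)\le2\sH .
\end{equation}
When the groups play no role, the variables are written $X_1,\dots,X_N$. We let
$J$ be the Jacobian matrix of $\f$ and $D=\det J$.

Let $\LL$ be the field of Puiseux series in $t$ over $\C$, and $\nu$ its
valuation, with $\nu(t)=1$. The valuation of a vector or matrix is the least
valuation of its entries. We say \emph{bounded} to mean $\nu\ge0$.

Fix $\bc\in\Z^N$. A \emph{branch} is a vector $\Phi\in\LL^N$ with
$\f(\Phi)=t\bc$ and $D(\Phi)\ne0$. The branches are algebraic over $\Q(t)$, and
their number $\delta$ is at most $\sC$ by the multi-homogeneous B\'ezout
theorem. If $\Phi$ is bounded with constant term $\x$, we write $\Phi\to\x$ and
call $\x$ a \emph{limit point}. It lies in $V(\f)$. Its \emph{weight} is the
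number of branches tending to it. The set $Y_\mu$ of limit points of weight
$\mu$ is defined over $\Q$, and $\sum_\mu\mu|Y_\mu|\le\sC$.

\subsection{The Chow form and its height}

Choose $\alpha\in\Z[t]$ so that
\[
C=\alpha(t)\prod_{\Phi}(T_0-\Phi_1T_1-\cdots-\Phi_NT_N),
\]
where $\Phi$ runs over all branches, has coefficients in $\Z[t]$ with no common
factor. For an unbounded branch, let $\Phi^*\in\C^N$ be the coefficient of
$t^{\nu(\Phi)}$ in $\Phi$. Gauss's lemma shows that $-\nu(\alpha)$ is the sum of
the valuations of the unbounded branches. So, up to a non-zero constant,
\begin{equation}\label{eq:C0}
C(0,T_0,\dots,T_N)=\prod_\mu\prod_{\x\in Y_\mu}\Big(T_0-\sum_jx_jT_j\Big)^\mu
\prod_{\Phi\text{ unbounded}}\Big(\sum_j\Phi^*_jT_j\Big).
\end{equation}

\begin{proposition}\label{prop:height}
Suppose that the entries of $\bc$ and the coefficients of a linear form
$\lambda$ lie in $\{1,\dots,\Lambda\}$, and put
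$H=\sH+5\,\sC'\log(2(N+2)\Lambda)$.
\begin{enumerate}
\item[(a)] The polynomial $C$ has degree at most $\sC'$ in $t$ and height at
most $H$.
\item[(b)] If $Y\subset Y_\mu$ is defined over $\Q$ and $\lambda$ is injective
on $Y$, the parametrization of $Y$ has height at most $H/\mu$.
\end{enumerate}
\end{proposition}

\subsection{Quoted algorithms}

Arithmetic on integers and on polynomials in one or two variables has softly
linear cost. So do univariate gcds, squarefree decomposition in large
characteristic, multiple remainders, Hensel lifting of a coprime factorization
and rational reconstruction~\cite{GG}. We also use the following results.

\begin{itemize}
\item[$\mathsf F_1$.] \cite[Proposition~5]{SS} Let
$p\ge\max(N\dd,8N\sC^2)$ be prime. Consider a square system over $\F_p$ with our
degree bounds, given by a program of size $L$. With probability at least $7/8$,
one can compute a parametrization of its nonsingular solutions in
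$\sO(\sC\sC'(L+N\dd+N^2)N)$ operations in $\F_p$.

\item[$\mathsf F_2$.] \cite{GLS,Sc} Consider a square system over $\F_p[t]$,
given by a program of size $L$, and a parametrization of $\delta$ nonsingular
solutions at $t=\tau$. The parametrization of the power series solutions through
these points can be computed modulo $(t-\tau)^a$ in $\sO(\delta a(L+N^2)N)$
operations. The system is used only through $O(\log a)$ evaluations of it and of
its Jacobian matrix, in rings $\F_p[t,T]/\langle(t-\tau)^{a_0},Q\rangle$ with
$a_0=O(a)$ and $Q$ monic of degree $\delta$ in $T$.

\item[$\mathsf F_3$.] \cite[Section~3]{MoS} Let $Q\in\F_p[[t]][T]$ be monic of
degree $n$, and let $g$ divide $t^e$ in $\F_p[[t]][T]/\langle Q\rangle$, with
$1\le e<p$. From $Q$ and $g$ modulo $t^{e+1}$, one can find in $\sO(ne)$
operations an integer $e_0\le e$ and an element $u$ with
$ug\equiv t^{e_0}\bmod t^{e_0+1}$. Inverting the unit $t^{-e_0}ug$ by Newton
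iteration, one then obtains $1/g$ modulo $t^{a-2e}$ from $Q$ and $g$ modulo
$t^a$, for $a>2e$, in $\sO(na)$ operations.

\item[$\mathsf F_4$.] \cite{BS,KV} The gradient of a polynomial computed by a
program of size $L$ is computed by one of size $O(L+N)$, and the determinant of
order $N$ has a division-free program of size $O(N^3)$. Hence $\f$, $J$, $D$ and
the adjugate of $J$ are computed by a program of size $O((L+N^2)N)$.
\end{itemize}

\section{The perturbed system}\label{sec:perturb}

If $\f$ has an isolated zero, the map $\f:\C^N\to\C^N$ is dominant, so $D$ is
not the zero polynomial. In this section we assume $D\ne0$.

\subsection{Main statement}

\begin{proposition}\label{prop:c}
There is a non-zero polynomial of degree at most $2N\sC'^2$ such that the
following hold whenever it does not vanish at $\bc$.
\begin{enumerate}
\item[(a)] Every solution of $\f=t\bc$ in $\LL^N$ is a branch.
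\item[(b)] Every isolated point of $V(\f)$ is a limit point, and its weight is
its multiplicity.
\item[(c)] For every bounded branch $\Phi$, the matrix $t\,J(\Phi)^{-1}$ is
bounded. In particular $\nu(D(\Phi))\le N$.
\item[(d)] Distinct bounded branches $\Phi,\Psi$ satisfy $\nu(\Phi-\Psi)\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $1\le j\le N$, let $P_j(\y,T)$ be the irreducible polynomial with
$P_j(\f,X_j)=0$. It involves $T$, because the $f_i$ are algebraically
independent, and $P_j(\y,0)\ne0$.

We first check that $\deg P_j\le\sC'$. A general line
$t\mapsto(\y_0+t\y_1,w_0+tw_1)$ meets $V(P_j)$ in $\deg P_j$ points, all in the
image of $\{D\ne0\}$ under $(\f,X_j)$. Each of them gives a point of the curve
$\{\f=\y_0+t\y_1,\ D\ne0\}$ on the hyperplane $X_j=w_0+tw_1$. This curve has
degree at most $\sC'$~\cite[Proposition~3]{SS}. Its components dominate the
$t$-line, so none lies in the hyperplane. The bound follows.

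Let $\Delta(\y)=\prod_jP_j(\y,0)\Res_T(P_j,P_j')$, which has degree at most
$2N\sC'^2$. The polynomial in the statement is the lowest homogeneous component
of $\Delta$. Suppose that it does not vanish at $\bc$, and let
$\z=(z_1,\dots,z_N)$ be new variables. Then $\Delta(t(\bc+\z))$ is a power of
$t$ times a unit of $\C[[t,\z]]$. The same is therefore true of the leading
coefficient, the constant coefficient and the discriminant of each
$P_j(t(\bc+\z),T)$.

(a) Differentiating $P_j(\f,X_j)=0$ shows that $P_j'(\f,X_j)$ times the $j$th
unit vector is a combination of the rows of $J$. If $\f(\Phi)=t\bc$, then
$\Phi_j$ is a simple root of $P_j(t\bc,T)$. So the rows of $J(\Phi)$ span all
unit vectors.

(b) Let $\x\in I_\mu$. The sequence $(\f-t\bc,t)$ is a system of parameters of
$\C[[t,\X-\x]]$, hence a regular sequence. So
$\C[[t,\X-\x]]/\langle\f-t\bc\rangle$ is free of rank $\mu$ over $\C[[t]]$, with
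a basis of polynomials. After extension of scalars to $\LL$, it becomes a
quotient of $\LL[\X]/\langle\f-t\bc\rangle$, which is a product of copies of
$\LL$ by~(a). It thus has exactly $\mu$ points over $\LL$, and these are the
branches tending to $\x$.

(c) We use the Abhyankar--Jung theorem in the following
form~\cite[Theorem~1.1]{PR}: a monic polynomial over $\C[[t,\z]]$ whose
discriminant is a power of $t$ times a unit splits over $\C[[u,\z]]$, where
$u=t^{1/e}$ for some $e$. After rescaling $T$ by the leading coefficient, it
shows that $P_j(t(\bc+\z),T)$ splits over $\C[[u,\z]][1/u]$. The product of the
roots is a power of $u$ times a unit of $\C[[u,\z]]$. By unique factorization,
every root has this form.

The implicit function theorem extends $\Phi$ to a vector
$\Phi(\z)\in\LL[[\z]]^N$ with $\f(\Phi(\z))=t(\bc+\z)$. Since $\LL[[\z]]$ is a
domain containing $\C[[u,\z]][1/u]$, the coordinate $\Phi_j(\z)$ is one of the
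roots above, say $u^k$ times a unit. As $\Phi_j(0)$ is bounded, $k\ge0$. Hence
$\Phi(\z)$ has entries in $\C[[u,\z]]$, and its Jacobian matrix with respect to
$\z$ is bounded at $\z=0$. By the chain rule, this matrix is $tJ(\Phi)^{-1}$.

(d) Put $v=\nu(\Phi-\Psi)\ge0$. Since $\f(\Phi)=\f(\Psi)$, Taylor's formula gives
$\nu(J(\Phi)(\Psi-\Phi))\ge2v$. By~(c), $v\ge2v-1$.
\end{proof}

We call $\bc$ \emph{admissible} if (a)--(d) hold, and we assume this for the
rest of the section. Then $I_\mu$ is the set of points of $Y_\mu$ that are
isolated in $V(\f)$.

\subsection{Recognizing the isolated solutions}

For a limit point $\x$ and $g\in\C[[t]][\X]$, put
\[
\res_\x(g)=\sum_{\Phi\to\x}\frac{g(\Phi)}{D(\Phi)} .
\]
This lies in $\C((t))$, because conjugation over $\C((t))$ permutes the branches
tending to $\x$.

\begin{proposition}\label{prop:res}
A limit point $\x$ is isolated in $V(\f)$ if and only if $\res_\x(g)$ is bounded
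for every monomial $g$.
\end{proposition}

\begin{proof}
Suppose that $\x$ is isolated. The branches are algebraic, so they converge for
small $t\ne0$. By the continuity of local residues~\cite[Section~5.1]{GH},
\[
\res_\x(g)=\frac1{(2\pi\sqrt{-1})^N}\int
\frac{g\,dX_1\wedge\cdots\wedge dX_N}{(f_1-tc_1)\cdots(f_N-tc_N)}
\]
for all small $t\ne0$, where the integral is over a fixed cycle
$\{|f_i|=\epsilon_i\text{ for all }i\}$ near $\x$. This stays bounded as
$t\to0$.

Conversely, suppose that $\res_\x$ maps $\C[[t]][\X]$ into $\C[[t]]$. Write
\[
f_i(\X)-f_i(\mathbf Z)=\sum_ja_{i,j}(\X,\mathbf Z)(X_j-Z_j),\qquad
\Theta=\det(a_{i,j}).
\]
By Cramer's rule, each $(X_j-Z_j)\Theta$ lies in
$\langle\f(\X)-\f(\mathbf Z)\rangle$. Hence $\Theta(\Psi,\Phi)=0$ for distinct
branches, while $\Theta(\Phi,\Phi)=D(\Phi)$. The polynomial
\[
w(t,\X)=\sum_{\Phi\to\x}\Theta(\X,\Phi)/D(\Phi)
\]
lies in $\C[[t]][\X]$ by assumption. It takes the value $1$ on every branch
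tending to $\x$, so $w(0,\x)=1$.

Fix $j$ and let $g=\prod_{\Phi\to\x}(X_j-\Phi_j)\in\C[[t]][\X]$. There are
$G_i\in\C[[t]][\X,\mathbf Z]$ with
\[
(g(\X)-g(\mathbf Z))\,\Theta=\sum_i(f_i(\X)-f_i(\mathbf Z))\,G_i .
\]
Apply $\res_\x$ in the variables $\mathbf Z$. As $g(\Phi)=0$ and
$f_i(\Phi)=tc_i$, we find that $gw$ lies in the ideal $\langle\f-t\bc\rangle$ of
$\C[[t]][\X]$. Setting $t=0$ gives
$(X_j-x_j)^\mu\,w(0,\X)\in\langle\f\rangle$, where $\mu$ is the weight of $\x$.
This holds for all $j$, so $\x$ is the only point of $V(\f)$ at which $w(0,\X)$
does not vanish.
\end{proof}

\subsection{The linear form}

For a linear form $\lambda$ and a set $Y$ of limit points, define
\[
q_Y=\prod_{\x\in Y}(T-\lambda(\x)),\qquad
Q_Y=\prod_{\Phi}(T-\lambda(\Phi)),\qquad
\omega_Y=\sum_{\Phi}\frac1{D(\Phi)(T-\lambda(\Phi))}=\frac{S_Y}{Q_Y},
\]
where $\Phi$ runs over the branches tending to a point of $Y$. Both $Q_Y$ and
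$t^NS_Y$ lie in $\C[[t]][T]$, the latter by Proposition~\ref{prop:c}(c). We can
therefore expand $\omega_Y=\sum_{i\ge-N}\omega_{Y,i}\,t^i$, with
$\omega_{Y,i}\in\C(T)$.

\begin{lemma}\label{lem:lambda}
There is a non-zero polynomial of degree at most $\sC^2$ in the coefficients of
$\lambda$ whose non-vanishing implies the following.
\begin{enumerate}
\item[(a)] We have $\nu(\lambda(\Phi)-\lambda(\Psi))=\nu(\Phi-\Psi)$ for
distinct branches, and $\lambda(\Phi^*)\ne0$ for unbounded branches. In
particular, $\lambda$ is injective on the branches and on the limit points.
\item[(b)] For any set $Y$ of limit points, a point $\x\in Y$ is isolated in
$V(\f)$ if and only if $\lambda(\x)$ is a pole of none of
$\omega_{Y,-N},\dots,\omega_{Y,-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) requires one linear factor for each pair of branches and one for each
unbounded branch.

Let $\x$ be a limit point of weight $\mu$. Expanding at $T=\infty$ gives
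\[
S_{\{\x\}}/Q_{\{\x\}}=\sum_{k\ge0}\res_\x(\lambda^k)\,T^{-k-1}.
\]
Since $Q_{\{\x\}}$ is monic with bounded coefficients, $S_{\{\x\}}$ has bounded
coefficients if and only if all the $\res_\x(\lambda^k)$ are bounded. If $\x$ is
isolated, this holds for every $\lambda$. Otherwise it fails for some $\lambda$,
by Proposition~\ref{prop:res}, because the powers of linear forms span
$\C[\X]$. In that case the coefficient of some $t^iT^k$ in $S_{\{\x\}}$, with
$i<0$, is a non-zero polynomial in $\lambda$ of degree less than $\mu$. We
include it as a factor. The total degree is at most
$\binom\delta2+\delta\le\sC^2$.

For $\lambda$ outside the resulting hypersurface, $\x$ is isolated if and only
if $\omega_{\{\x\},i}=0$ for all $i<0$. Each $\omega_{\{\x\},i}$ vanishes at
infinity and has no pole other than $\lambda(\x)$. It is therefore the polar
part of $\omega_{Y,i}$ at $\lambda(\x)$, which gives~(b).
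\end{proof}

Extending a term of~\cite{SS}, we call $\lambda$ \emph{well-separating} if (a)
and (b) hold.

\subsection{Example}

For $\f=(X_1^2,X_2)$ and for $\f=(X_1^2,X_1X_2)$, and general $\bc$, there are
two branches and both tend to the origin. In the first case the origin is
isolated; we have $D=2X_1$, $\res_0(1)=0$ and $\res_0(X_1)=1$. In the second
case it lies on a line of solutions; we have $D=2X_1^2$ and
$\res_0(1)=1/(c_1t)$. The origin is a limit point for all general $\bc$ in both
cases, so comparing two random perturbations would not separate them.

\section{The main algorithm: proof of Theorem~\ref{thm:main}}\label{sec:algo}

Until Subsection~\ref{ssec:final}, we assume that $D\ne0$, that $\bc$ is
admissible, that $\lambda$ is well-separating and that $\delta\ge1$. The entries
of $\bc$, the coefficients $\lambda_j$ of $\lambda$ and a further integer $\tau$
lie in $\{1,\dots,\Lambda\}$, where $\Lambda=\sH^{O(1)}$. The bound $H$ of
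Proposition~\ref{prop:height} is then $O(\sH\log\sH)$.

\subsection{Primes of good reduction}

Define the following polynomials in $\Z[t,T]$:
\[
R=C(t,T,\lambda_1,\dots,\lambda_N),\qquad
W_j=-\frac{\partial C}{\partial T_j}(t,T,\lambda_1,\dots,\lambda_N),\qquad
D^\star=(R')^{N\dd}\,D(W/R'),
\]
where $W=(W_1,\dots,W_N)$. Then $(R/\alpha,W/\alpha)$ is the parametrization of
the set of branches, so $W/R'$ takes the value $\Phi$ at $T=\lambda(\Phi)$. It
follows that
\[
\rho(t)=\alpha(t)\Res_T(R,R'D^\star)
\]
is not zero. It lies in the ideal $\langle R,R'D^\star\rangle$ of $\Z[t,T]$.
By~\eqref{eq:C0} and Lemma~\ref{lem:lambda}(a), there is a non-zero integer
$\gamma$ with
\begin{equation}\label{eq:R0}
R(0,T)=\gamma\prod_\mu q_{Y_\mu}^\mu .
\end{equation}
We call a prime $p$ \emph{good} if the following rational numbers are $p$-adic
units:
\begin{itemize}
\item[$\mathsf P_1$.] $\gamma$ and the discriminant of $\prod_\mu q_{Y_\mu}$;
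\item[$\mathsf P_2$.] $\rho(\tau)$ and the lowest non-zero coefficient of
$\rho$;
\item[$\mathsf P_3$.] the resultant of the numerator and denominator of each
non-zero $\omega_{Y_\mu,i}$ with $i<0$, written in lowest terms with a monic
denominator.
\end{itemize}

\begin{lemma}\label{lem:primes}
The degree of $\rho$ is $\sH^{O(1)}$, with a bound independent of $\Lambda$. If
$\rho(\tau)\ne0$, the primes that are not good divide a positive integer $A$
with $\log A\le\sH^{O(1)}$.
\end{lemma}

\begin{proof}
Call a polynomial in $\Q[t,T]$ \emph{small} if its degree and height are
$\sH^{O(1)}$, and call a fraction small if it is a quotient of small
polynomials. Standard estimates~\cite[Chapter~6]{GG} show that smallness is
preserved by derivatives, by monic univariate factors, by sums and products of
$\sH^{O(1)}$ terms, and by determinants of order $\sH^{O(1)}$. The last case
covers resultants and Cramer's rule. We nest these operations only a bounded
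number of times.

By Proposition~\ref{prop:height}(a) and~\eqref{eq:sizes}, $R$ and the $W_j$ are
small. The polynomial $D$ has degree at most $N\dd$, and the absolute values of
its coefficients add up to at most $\prod_i(N\dd\exp\eta_i)$. So $D^\star$ and
$\rho$ are small, and their degree bounds do not involve $\Lambda$. This deals
with $\mathsf P_1$ and $\mathsf P_2$.

For $\mathsf P_3$, let $\omega$ be the sum of
$1/(D(\Phi)(T-\lambda(\Phi)))$ over all branches, bounded or not. Then $R\omega$
is the remainder of $(R')^{N\dd+1}/D^\star$ modulo $R$ in $\Q(t)[T]$, so
$\omega$ is small. The coefficients $\omega_i\in\Q(T)$ of the negative powers of
$t$ in $\omega$ solve a triangular system of order $\sH^{O(1)}$ with small
entries, so they are small too. The unbounded branches contribute to $\omega$ a
fraction with denominator $R/\prod_\mu Q_{Y_\mu}$. This denominator equals the
constant $\gamma$ at $t=0$, so the contribution to $\omega_i$ is a polynomial in
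$T$. Hence $\omega_{Y_\mu,i}$ is the part of the partial fraction decomposition
of $\omega_i$ that belongs to the roots of $q_{Y_\mu}$. It is obtained by
splitting the denominator into two factors and solving a linear system, so it is
small.

We take for $A$ the absolute value of the product of the numerators and
denominators of the at most $N\sC+4$ numbers listed in
$\mathsf P_1$--$\mathsf P_3$.
\end{proof}

From now on $p$ is a good prime. We also assume that $p=\sH^{O(1)}$ and that $p$
exceeds a sufficiently large fixed power of $\sH$, so that all conditions on the
characteristic below are met.

\subsection{Computing with truncated series}

Let $\cR=\Z_{(p)}[[t]]$, where $\Z_{(p)}$ is the ring of $p$-integral rational
numbers. Fix a non-empty subset $Y$ of some $Y_\mu$, defined over $\Q$, and
write $q=q_Y$, $Q=Q_Y$ and $n=\deg Q=\mu|Y|$.

By~\eqref{eq:R0} and $\mathsf P_1$, the monic factor $q^\mu$ of $R(0,T)$ and its
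cofactor generate the unit ideal of $\Z_{(p)}[T]$. Hensel's lemma for the
$t$-adic topology lifts $q^\mu$ to a monic factor of $R$ in $\cR[T]$. By
uniqueness of the lift over $\C[[t]]$, this factor is $Q$. Put
\[
\cB=\cR[T]/\langle Q\rangle,\qquad \cA=\cB[1/t].
\]
The cofactor $R/Q$ is a unit of $\cB$, since it is one modulo $t$.

We identify elements of $\cA$ with polynomials of degree less than $n$ in $T$.
Such an element has \emph{pole order at most $e$} if it lies in $t^{-e}\cB$. It
is \emph{known modulo $t^a$} if its coefficients of $t^i$ are known for all
$i<a$. It is determined by its \emph{values} at the roots $\lambda(\Phi)$ of
$Q$. Let $\cO\supset\cB$ be the ring of elements of $\cA$ all of whose values
are bounded.

\begin{lemma}\label{lem:order}
The elements $R'$ and $Q'$ are invertible in $\cA$. The vector $\xi=W/R'$
satisfies $\f(\xi)=t\bc$ and $\lambda(\xi)=T$, and $J(\xi)$ has an inverse $U$
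over $\cA$. The entries of $\xi$ and $tU$ belong to $\cO$, and so do $t^\mu/Q'$
and $t^N/D(\xi)$. Finally, $t^\mu\cO\subset\cB$.
\end{lemma}

\begin{proof}
By $\mathsf P_2$, $\rho$ is a unit of $\cR[1/t]$. So $R'$ and $D^\star$ are
units of $\cA$, and hence so are $Q'=R'/(R/Q)$ and $D(\xi)$. The values of $\xi$
are the branches tending to points of $Y$. This gives the two identities and,
with Proposition~\ref{prop:c}(c), the claims on $\xi$, $tU$ and $t^N/D(\xi)$.

In the product
$Q'(\lambda(\Phi))=\prod_{\Psi\ne\Phi}(\lambda(\Phi)-\lambda(\Psi))$, a factor
has valuation zero if $\Psi$ and $\Phi$ have different limits. Each of the other
$\mu-1$ factors has valuation at most one, by Lemma~\ref{lem:lambda}(a) and
Proposition~\ref{prop:c}(d). Hence $t^\mu/Q'\in\cO$. Lagrange's interpolation
formula now shows that, for $g\in\cO$, the coefficients of $t^\mu g$ are
bounded. They lie in $\cR[1/t]$, hence in $\cR$.
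\end{proof}

We call $(Q,\xi,U)$ the \emph{triple} of $Y$. Its components have pole orders at
most $0$, $\mu$ and $2\mu$.

Because $\xi$ has poles, each multiplication in a straight-line program could
cost about $\mu$ terms of precision. The next lemma shows that these losses do
not accumulate, even when only half of the $p$-adic digits of $Q$ and $\xi$ are
correct. For $k\ge1$, consider
\begin{equation}\label{eq:tilde}
\tilde Q=Q+p^k\hat Q,\qquad \tilde\xi=\xi+p^k\hat\xi,
\end{equation}
where $\hat Q\in\cR[T]$ and $\hat\xi\in t^{-\mu}\cR[T]^N$ have degree less than
$n$. Put $\tilde\cB=\cR[T]/\langle p^{2k},\tilde Q\rangle$ and
$\tilde\cA=\tilde\cB[1/t]$. Let $\cE$ be the subring of $\tilde\cA$ generated by
$\tilde\cB$ and the entries of $\tilde\xi$.

\begin{lemma}\label{lem:eval}
We have $\cE\subset t^{-3\mu}\tilde\cB$. Given $\tilde Q$ and $\tilde\xi$ modulo
$(p^{2k},t^a)$, with $a\ge9\mu$, a straight-line program of size $L_0$ over
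$\Z/p^{2k}\Z$ can be evaluated at $\tilde\xi$, modulo $t^{a-9\mu}$, in
$\sO(L_0\,n\,a\,k\log p)$ bit operations.
\end{lemma}

\begin{proof}
Let $G\in\cR[T,\X]$, and let $\nabla G$ be its gradient in $\X$. In
$\cR[1/t][T]$, perform the division
\[
G(T,\xi(T))=r+Qh,\qquad \deg r<n .
\]
Then $r\in\cO$, so $r$ and $r'$ have pole order at most $\mu$. Differentiating
in $T$ and reducing modulo $Q$ gives
\[
Q'h=G'(T,\xi)+\nabla G(T,\xi)\cdot\xi'-r'\ \in\ t^{-\mu}\cO .
\]
By Lemma~\ref{lem:order}, the class of $h$ lies in $t^{-2\mu}\cO$. In
$\tilde\cA$ we have $Q=-p^k\hat Q$ and $p^{2k}=0$, so
\[
G(T,\tilde\xi)=r+p^k\big(\nabla G(T,\xi)\cdot\hat\xi-\hat Qh\big).
\]
The bracket matters only modulo $\langle p^k,Q\rangle$. Its class in $\cA$ lies
in $t^{-2\mu}\cO\subset t^{-3\mu}\cB$. This proves the inclusion.

Now run the program in $\tilde\cA$. In the inputs, and after each operation,
delete the terms of order at least $a_0=a-6\mu$ in $t$. A deletion changes an
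element by a member of $t^{a_0}\tilde\cB$, which is contained in the ideal
$t^{a_0}\cE$ of $\cE$. By induction, every computed value lies in $\cE$ and is
congruent to the exact value modulo $t^{a_0}\cE$. The final error thus lies in
$t^{a-9\mu}\tilde\cB$.

All computed values have pole order at most $3\mu$. So the remainder of a
product of two of them by $\tilde Q$, taken modulo $t^{a_0}$, depends only on
$\tilde Q$ modulo $t^a$. Each operation handles $O(na)$ coefficients in
$\Z/p^{2k}\Z$, which gives the cost.
\end{proof}

\subsection{The lifting algorithm}

\begin{lemma}\label{lem:step}
From the triple of $Y$ modulo $(p^k,t^a)$, with $a>25\mu$, one can compute it
modulo $(p^{2k},t^{a-25\mu})$ in $\sO((L+N^2)N\,n\,a\,k\log p)$ bit operations,
the constants of $\Gamma$ being given modulo $p^{2k}$.
\end{lemma}

\begin{proof}
Let $(\tilde Q,\tilde\xi,\tilde U)$ be obtained from $(Q,\xi,U)$ by replacing
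each rational coefficient by its least non-negative residue modulo $p^k$. Then
\eqref{eq:tilde} holds, $\tilde U$ has pole order at most $2\mu$, and all three
are known modulo $t^a$. Following~\cite{GLS}, define in $\tilde\cA$
\[
\psi=\tilde\xi-\tilde U\,(\f(\tilde\xi)-t\bc),\qquad \sigma=\lambda(\psi)-T .
\]
We claim that, modulo $p^{2k}$,
\begin{equation}\label{eq:newton}
Q=\tilde Q-(\sigma\tilde Q'\bmod\tilde Q),\qquad
\xi=\psi-(\sigma\tilde\xi'\bmod\tilde Q),\qquad
U=\big(2\tilde U-\tilde UJ(\xi)\tilde U\big)\bmod Q .
\end{equation}
In $\tilde\cA$, the element $Q$ is a multiple of $p^k$, and $Q'$ is a unit
because it is one modulo $p^k$. So $T^*=T-Q/Q'$ is a root of $Q$. By
Lemma~\ref{lem:order}, $\f(\xi(T^*))=t\bc$ and $\lambda(\xi(T^*))=T^*$. Since
$\xi(T^*)\equiv\tilde\xi\bmod p^k$, Taylor's formula gives $\xi(T^*)=\psi$.
Therefore $\sigma=T^*-T=-Q/Q'$ and $\psi=\xi+\sigma\xi'$. As $p^k$ divides
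$\sigma$, the first two formulas follow. The third expresses that
$(U-\tilde U)J(\xi)(U-\tilde U)$ vanishes modulo $p^{2k}$.

We now track the precision in $t$. By Lemma~\ref{lem:eval}, $\f(\tilde\xi)$ has
pole order at most $3\mu$ and is obtained modulo $t^{a-9\mu}$. So $\psi$ and
$\sigma$ have pole order at most $5\mu$ and are obtained modulo $t^{a-11\mu}$.
Then~\eqref{eq:newton} gives $Q$ and $\xi$ modulo $t^{a-12\mu}$. A second
application of Lemma~\ref{lem:eval}, with $\hat Q=0$ and $\hat\xi=0$, gives
$J(\xi)$ modulo $t^{a-21\mu}$. The last formula then gives $U$ modulo
$t^{a-25\mu}$. By $\mathsf F_4$, we have used $O((L+N^2)N)$ operations on
truncated series.
\end{proof}

Let $\ell_\mu$ be the least integer $\ell\ge0$ with
$p^{2^\ell}>2\exp(2H/\mu)$. Then $\ell_\mu\le\ell_1=O(\log\sH)$ and
$2^{\ell_\mu}\log p=O(\sH\log\sH)/\mu$.

\begin{proposition}\label{prop:lift}
From the triple of $Y$ modulo $(p,t^{(25\ell_\mu+2)\mu})$, one can compute the
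parametrization of $Y$ over $\Q$ in $\sO(\mu|Y|\,\sH\,(L+N^2)N)$ bit operations,
the constants of $\Gamma$ being given modulo $p^{2^i}$ for $i\le\ell_\mu$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} $\ell_\mu$ times. In each step we have $n=\mu|Y|$,
$a=O(\mu\log\sH)$ and $k\log p=O(\sH\log\sH)/\mu$, which gives the stated cost.
We obtain $Q$ and $\xi$ modulo $(p^{2^{\ell_\mu}},t^{2\mu})$. This determines,
to the same $p$-adic precision, the values at $t=0$ of $Q$ and of
\[
\xi_jQ'\bmod Q=\sum_\Phi\Phi_j\,\frac{Q}{T-\lambda(\Phi)} .
\]
These values are $q^\mu$ and $\mu q^{\mu-1}v_j$, where $(q,v_1,\dots,v_N)$ is
the parametrization of $Y$.

Since $p>\mu$, we recover $q$ by taking a $\mu$th root of the reversed
polynomial, by Newton iteration on power series. We then get the $v_j$ by exact
division. By Proposition~\ref{prop:height}(b) and the choice of $\ell_\mu$,
rational reconstruction yields their coefficients in $\Q$. These last steps have
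softly linear cost.
\end{proof}

\subsection{The computation modulo $p$}

\begin{proposition}\label{prop:modp}
Suppose that we are given an integer $a\ge1$ and a parametrization of the
nonsingular solutions of $\f=\tau\bc$ over $\overline{\F}_p$. Then we can find
all $\mu$ with $I_\mu\ne\emptyset$, and the triples of these sets modulo
$(p,t^a)$, in $\sO(\sC\,(a+\sC')(L+N^2)N)$ operations in $\F_p$.
\end{proposition}

\begin{proof}
\emph{The fiber at $t=\tau$.} By $\mathsf P_2$, $\rho$ is a unit of
$\Z_p[[t-\tau]]$. Hence $\alpha$ is a unit there, and $R'$ and $D^\star$ are
units modulo $R$. So the reduction of $(R/\alpha,W/\alpha)$ modulo $(p,t-\tau)$
parametrizes $\delta$ distinct nonsingular solutions of $\f=\tau\bc$. There are
no others. Indeed, by Hensel's lemma, distinct nonsingular solutions lift to
distinct solutions of $\f=t\bc$ in a field containing $\Q(t)$, and there are
only $\delta$ of those.

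The given parametrization may use another linear form. We convert it to
$\lambda$ by computing the traces of $\lambda^k$ and $X_j\lambda^k$ for
$k\le\delta$ and using Newton's identities. This takes $\sO(N\sC^2)$ operations.

\emph{The curve.} Apply $\mathsf F_2$ to $\f-t\bc$ with precision $2\sC'+1$. By
uniqueness of Newton lifting and Proposition~\ref{prop:height}(a), rational
reconstruction gives $R/\alpha$ and $W/\alpha$ modulo $p$. Multiply them by the
least power of $t$ that removes the pole of $R/\alpha$ at $t=0$. As
$R(0,T)\not\equiv0\bmod p$, the result is $(R,W)\bmod p$ times a unit of
$\F_p[[t]]$. This unit affects nothing below. We expand the result modulo
$t^{a_1}$, where $a_1=a+K\sC'$ for a large enough absolute constant $K$.

\emph{The triples of the $Y_\mu$.} By~\eqref{eq:R0} and $\mathsf P_1$, the
squarefree decomposition of $R(0,T)\bmod p$ gives the $q_{Y_\mu}\bmod p$. Hensel
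lifting gives all the $Q_{Y_\mu}$ modulo $(p,t^{a_1})$; the factor that is
constant at $t=0$ is split off first, as in~\cite[Lemma~1]{MoS}. We reduce $R'$
and $W$ modulo all the $Q_{Y_\mu}$. This costs $\sO(N\sC a_1)$.

Fix $Y=Y_\mu$. By Lemma~\ref{lem:order}, $R'$ divides $t^{2\mu}$ in $\cB$, so
$\mathsf F_3$ yields $\xi$. Next, $\mathsf F_4$ and the computation of
Lemma~\ref{lem:eval}, with $\hat Q=0$ and $\hat\xi=0$ and reduced modulo $p$,
yield $D(\xi)$ and the adjugate of $J(\xi)$. The element $t^\mu D(\xi)$ of $\cB$
divides $t^{N+2\mu}$. So $\mathsf F_3$ yields $1/D(\xi)$, and hence $U$ and
$S_Y=Q'/D(\xi)\bmod Q$. These steps lose $O(N+\mu)=O(\sC')$ terms in $t$, which
determines $K$. They cost $\sO(n\,a_1(L+N^2)N)$.

\emph{The isolated points.} Since $Q\equiv q^\mu\bmod t$, we have
\[
t^Nq^{\mu N}\omega_Y\equiv
t^NS_Y\sum_{k=0}^{N-1}(q^\mu-Q)^k\,q^{\mu(N-1-k)}\pmod{t^N}.
\]
The right-hand side has degree less than $Nn$ in $T$, and is computed modulo $p$
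in $\sO(N^3n)$ operations. It gives the reductions of
$\omega_{Y,-N},\dots,\omega_{Y,-1}$, which we put in lowest terms. By
$\mathsf P_3$, the denominators found are the reductions of the denominators
over $\Q$. By Lemma~\ref{lem:lambda}(b) and $\mathsf P_1$, dividing $q$ by its
gcd with their product gives $q_{I_\mu}\bmod p$. A last Hensel lifting gives the
factor $Q_{I_\mu}$ of $Q$, and we reduce $\xi$ and $U$ modulo it.

The degrees $n$ add up to at most $\sC$ as $\mu$ varies, which gives the total
cost.
\end{proof}

\subsection{The algorithm and its analysis}\label{ssec:final}

Let $\Lambda=\sH^{O(1)}$ be a power of two which is at least $32$ times each of
the degree bounds in Proposition~\ref{prop:c}, Lemma~\ref{lem:lambda} and
Lemma~\ref{lem:primes}. Then let $B=\sH^{O(1)}$ be at least $128$ times the bound
on $\log A$, and large enough for our conditions on the characteristic. The
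exponents are absolute and effective.

The numbers $\sC$ and $\sC_i$ are available within our time bound. They are sums
over at most $\sC'$ assignments of equations to groups, and these can be listed
by backtracking along alternating paths, in $\sO(N^3)$ operations each.

\medskip
\noindent\textbf{Algorithm} \textsf{IsolatedSolutionsOverZ}
\begin{enumerate}
\item Draw the entries of $\bc$, the coefficients of $\lambda$ and the integer
$\tau$ independently and uniformly from $\{1,\dots,\Lambda\}$. Draw a prime $p$
uniformly from $\{B+1,\dots,2B\}$. Reduce the constants of $\Gamma$ modulo
$p^{2^i}$, for all $i\le\ell_1$.\\
\textsf{Cost:} $\sO(L(b+\sH)+N)$.
\item Apply $\mathsf F_1$ to $\f-\tau\bc$ modulo $p$. If it finds no solution,
return the empty list.\\
\textsf{Cost:} $\sO(\sC\sH(L+N\dd+N^2)N)$.
\item Apply Proposition~\ref{prop:modp} with $a=(25\ell_1+2)\sC$.\\
\textsf{Cost:} $\sO(\sC\sH(L+N^2)N)$.
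\item Apply Proposition~\ref{prop:lift} to each non-empty $I_\mu$, and return
the results.\\
\textsf{Cost:} $\sO(\sC\sH(L+N^2)N)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The costs above are in bit operations. They follow from~\eqref{eq:sizes},
$\log p=O(\log\sH)$ and $\sum_\mu\mu|I_\mu|\le\sC$. We stop and report failure
if an operation is undefined or if the time bound is exceeded, so the bound
holds for all random choices.

Suppose first that $D\ne0$. By the Schwartz--Zippel lemma, each of the following
fails with probability at most $1/32$, given the previous ones: $\bc$ is
admissible; $\lambda$ is well-separating; $\rho(\tau)\ne0$. Testing $O(\log B)$
random integers for primality produces $p$, except with probability $1/64$. The
interval contains at least $B/(2\log B)$ primes~\cite[Theorem~18.8]{GG}, and at
most $\log A/\log B$ of them divide $A$. So $p$ is good, except with probability
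$1/64$. Step~2 fails with probability at most $1/8$. These probabilities add up
to $1/4$. If none of these events occurs, the output is correct by
Propositions~\ref{prop:modp} and~\ref{prop:lift}.

It remains to consider the cases where $D=0$, or where $\bc$ is admissible and
$\delta=0$. There is then no isolated solution. There is no nonsingular solution
of $\f=\tau\bc$ modulo $p$ either, since it would lift to a branch. So the
algorithm correctly returns the empty list, unless Step~1 or Step~2 fails.

The bounds on the output follow from $\mu|I_\mu|\le\sC$ and
Proposition~\ref{prop:height}(b).
\end{proof}

\begin{remark}\label{rem:prob}
To reach an error probability $2^{-P}$, multiply $\Lambda$ and $B$ by suitable
factors $2^{O(P)}$, repeat the search for $p$ and Step~2 $O(P)$ times, and keep
an output of Step~2 of largest degree (see~\cite[Remark~15]{SS}). This
multiplies the running time by $P^{O(1)}$.
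\end{remark}

\section{Dense systems: proof of Theorem~\ref{thm:dense}}\label{sec:dense}

We keep the algorithm and change only the way polynomials are evaluated. The
reduction to multipoint evaluation used here is that of Kedlaya and
Umans~\cite{KU}; it was applied to lifting in~\cite{MS,HL}. Constants may now
depend on $\varepsilon$, and we assume $\varepsilon\le1$. For equal
multi-degrees,
\[
\sC=\binom{N}{n_1\,\cdots\,n_m}d_1^{n_1}\cdots d_m^{n_m},\qquad
\sC_i\le\sC,\qquad \sC'\le(N+1)\sC .
\]

\subsection{Fast evaluation}

We use the following theorem of Bhargava, Ghosh, Guo, Kumar and
Umans~\cite{BGGKU}. If $\beta$ is large enough in terms of $\varepsilon$, then
for all $M$, a polynomial over a finite field $\F$, with $M$ variables and
partial degrees less than $\beta$, can be evaluated at $P$ points
deterministically in $(\beta^M+P)^{1+\varepsilon}(M\beta\log|\F|)^{O(1)}$ bit
operations.

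Fix such a constant $\beta$. Over $\Z/p^k\Z$, we lift the coefficients and the
points to $\Z$. The values then have $O(Mk\log p)$ bits, and we compute them
modulo small primes and apply Chinese remaindering. The cost is
$(\beta^M+P)^{1+\varepsilon}M^{O(1)}\sO(k\log p)$.

Let $G$ have multi-degree at most $(d_1,\dots,d_m)$. Writing the exponents in
base $\beta$ expresses $G$ as a polynomial $G_0$, with partial degrees less than
$\beta$, in $M$ of the powers $X_j^{\beta^i}$. Here $\beta^M\le\beta^N\sC$, so
$M=O(N+\log\sC)$.

In the situation of Lemma~\ref{lem:eval}, we first compute these $M$ powers of
the entries of $\tilde\xi$ as in that lemma. We substitute them into $G_0$
without any reduction. The result has degree less than $\beta Mn$ in $T$, and
its exponents in $t$ lie between $-3\beta M\mu$ and $\beta Ma$. We obtain it by
evaluation and interpolation on a grid of $O(M^2na)$ points. The nodes on each
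axis are chosen distinct and non-zero modulo $p$, which is possible after
enlarging $B$. We then reduce modulo $\tilde Q$, losing at most $3\beta M\mu$
terms in $t$. This gives $G(\tilde\xi)$ modulo $t^{a-O(M\mu)}$ in
\begin{equation}\label{eq:dense}
(\beta^N\sC+na)^{1+\varepsilon}\,M^{O(1)}\,\sO(k\log p)
\end{equation}
bit operations. The same method works in the rings of $\mathsf F_2$, where there
are no poles and no precision is lost.

\subsection{Total cost}

The algorithm behind $\mathsf F_1$ is Algorithm~1 of~\cite{SS}. It uses the
input system in two places. It applies $\mathsf F_2$ to a homotopy between that
system and a start system made of products of linear forms, and it evaluates the
Jacobian matrix once modulo a univariate polynomial. The start system has the
same multi-degree bounds, and can be expanded modulo $p$ in
$2^{O(N)}\dd\,\sC$ operations.

Thus, in Steps~2--4, the equations and their derivatives enter only through
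evaluations of the kind just described. Determinants and adjugates are computed
from the entries of $J$ as before. We multiply the precisions in $t$ of Steps~3
and~4 by $O(M)$, to make up for the larger loss. All operations other than the
evaluations then cost $2^{O(N)}\sO(\sC\sH)$.

Every evaluation has $na\le\sC^2(N\log\sH)^{O(1)}$. We add up the
costs~\eqref{eq:dense}, omitting factors $2^{O(N)}(\log\sH)^{O(1)}$. In Steps~2
and~3 we have $k=1$ and at most $\sC$ sets $Y_\mu$, whose degrees $n$ add up to
at most $\sC$. These steps contribute $\sC^{2+2\varepsilon}$. Step~4 contributes
\[
\sum_{\mu\le\sC}\sC^{2\varepsilon}\big(\sC+\mu^2|I_\mu|\big)\frac{\sH}{\mu}
\ \le\ \sC^{1+2\varepsilon}\,\sH\,(2+\log\sC).
\]
Replacing $\varepsilon$ by $\varepsilon/2$ proves the first bound.

Now let $m=1$ and $d\ge2$. Then $\sC=d^N$ and
$\sH=d^N+N(s+d\log(N+1))d^{N-1}$. Apply the first bound with $\varepsilon/3$.
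There is a constant $d_0$ such that, for $d\ge d_0$, its factor $2^{O(N)}$ is at
most $d^{\varepsilon N/3}$. For $d<d_0$, the system has a program of size
$N^{O(1)}$ with constants of height at most $s$, and we use
Theorem~\ref{thm:main} instead. In both cases, the remaining factors polynomial
in $N\log d$ are $O(d^{\varepsilon N/3})$. This proves the second bound. \qed

\section{Application to polynomial minimization}\label{sec:min}

We prove Corollary~\ref{cor:min}. Introduce variables $L_1,\dots,L_r$, and let
$\f$ be the gradient of $L_1h_1+\cdots+L_rh_r-X_1$ with respect to all $N=n+r$
variables. Its zeros are the pairs $(\x,\mathbf l)$ formed by a critical point
and its multipliers. By the rank assumption, $\mathbf l$ is determined by $\x$
and depends continuously on it. So the projection from $V(\f)$ to the set of
critical points is a homeomorphism, and it matches the isolated points of the
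two sets.

The system has $r$ equations of bidegree at most $(d,0)$ and $n$ equations of
bidegree at most $(d-1,1)$. All have height at most $s+\log d$. By
$\mathsf F_4$, it has a program of size $O(E+n)$. Put $\kappa=d^r(d-1)^{n-r}$.
Expanding $(d\vartheta_1)^r((d-1)\vartheta_1+\vartheta_2)^n$ gives
$\sC=\binom nr\kappa$. In the same way, $\sC_i\le\binom{n+1}r\kappa$ for the $r$
equations $h_i$, and $\sC_i\le\binom nr\kappa$ for the others. Hence
\[
\sH=\sO\left(n\binom{n+1}r(s+d)\,\kappa\right).
\]
Theorem~\ref{thm:main}, with $N\le2n$ and $\dd=d$, gives the result. \qed

\section{Proof of Proposition~\ref{prop:height}}\label{sec:height}

We may assume $\delta\ge1$. Let $\mm(G)$ be the logarithmic Mahler measure of a
non-zero polynomial $G$. It is additive on products, and non-negative if $G$ has
integer coefficients. If such a $G$ has $k$ variables, its height is at most
$\mm(G)+\log(k+1)\deg G$~\cite[Lemma~2.30]{DKS}.

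\paragraph{The arithmetic Chow ring.}
D'Andrea, Krick and Sombra~\cite{DKS} attach a class $[V]$ to each
equidimensional algebraic subset $V$, defined over $\Q$, of a product of
projective spaces. It is a real polynomial in a variable $\zeta$ with
$\zeta^2=0$, and in one variable for each factor $\PP^k$, whose $(k+1)$st power
is zero. We need the following properties, which are also the ones used
in~\cite[Section~6]{SS}. Inequalities are coefficientwise, and $\chi(G)$ is the
linear form whose coefficients are the degrees of a multi-homogeneous integer
polynomial $G$.
\begin{itemize}
\item[$\mathsf A_1$.] Classes are non-negative and additive over components, and
the whole space has class $1$~\cite[Proposition~2.51]{DKS}.
\item[$\mathsf A_2$.] If $G$ is primitive and squarefree, then
$[V(G)]=\mm(G)\zeta+\chi(G)$~\cite[Proposition~2.53]{DKS}.
\item[$\mathsf A_3$.] The part of $V\cap V(G)$ of dimension $\dim V-1$ has class
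at most $[V]\,(\zeta\log\|G\|_1+\chi(G))$, where $\|G\|_1$ is the sum of the
absolute values of the coefficients~\cite[Corollary~2.61]{DKS}.
\item[$\mathsf A_4$.] Let $\pi$ forget the factors
$\PP^{n_1},\dots,\PP^{n_m}$, with variables $\vartheta_1,\dots,\vartheta_m$. If
$\pi$ preserves the dimension of each component of $V$, then
$\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}[\pi(V)]\le[V]$~\cite[Proposition~2.64]{DKS}.
\end{itemize}

\paragraph{The Chow form of the curve.}
We work in $\PP^1\times\PP^{n_1}\times\cdots\times\PP^{n_m}\times\PP^N$, with
variables $\vartheta_0,\vartheta_1,\dots,\vartheta_m,\upsilon$. Let $V$ be the
closure of the set of points $(t,\x,(T_0:\cdots:T_N))$ such that
\[
\f(\x)=t\bc,\qquad D(\x)\ne0,\qquad T_0=x_1T_1+\cdots+x_NT_N .
\]
It is a union of components of codimension $N+1$ of the zero set of the $N+1$
multi-homogenized equations. We have $\|f_i-tc_i\|_1\le2\Lambda\exp\eta_i$. So
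$\mathsf A_1$ and repeated use of $\mathsf A_3$ give
\[
[V]\le\Big(\zeta\log(N+1)+\sum_{j=1}^m\vartheta_j+\upsilon\Big)
\prod_{i=1}^N\big((\eta_i+\log(2\Lambda))\,\zeta+\vartheta_0+\chi_i\big).
\]
Every component of $V$ dominates $\PP^1$. The polynomial $C$ is squarefree and
has no non-trivial factor in $\Z[t]$. Hence the projection of $V$ to
$\PP^1\times\PP^N$ is the hypersurface defined by $C$, homogenized in $t$.

Apply $\mathsf A_2$ and $\mathsf A_4$, and compare the coefficients of
$\vartheta_0\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}$ and of
$\zeta\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}$. We get
\begin{equation}\label{eq:mahler}
\deg_tC\le\sum_i\sC_i\le\sC',\qquad
\mm(C)\le\sH+\sC'\log(2\Lambda)+\sC\log(N+1).
\end{equation}
Since $C$ has $N+2$ variables and degree at most $2\sC'$, part~(a) follows.

\paragraph{Conclusion.}
Let $C_Y$ be a primitive integer multiple of
$\prod_{\x\in Y}(T_0-\sum_jx_jT_j)$. By~\eqref{eq:C0} and Gauss's lemma,
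$C_Y^\mu$ divides $C(0,T_0,\dots,T_N)$ over $\Z$. Jensen's inequality in the
variable $t$ shows that setting $t=0$ does not increase the Mahler measure.
Therefore
\[
\mm(C_Y)\le\mm(C)/\mu,\qquad \deg C_Y=|Y|\le\sC/\mu .
\]
The polynomials $q$ and $v_j$ are obtained from $C_Y$ and
$-\partial C_Y/\partial T_j$ by substituting $(T,\lambda_1,\dots,\lambda_N)$ and
dividing by the coefficient of $T_0^{|Y|}$ in $C_Y$. The polynomial $C_Y$ has at
most $(N+1)^{|Y|}$ terms. Differentiation and substitution multiply each
coefficient by at most $(2\Lambda)^{|Y|}$. So the parametrization has height at
most
\[
\mm(C_Y)+|Y|\big(\log(N+2)+\log(N+1)+\log(2\Lambda)\big),
\]
which is at most $H/\mu$ by~\eqref{eq:mahler}. This proves part~(b). \qed

\end{document}
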